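\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\ftrl}{\texttt{FTRL}}
\newcommand{\mwu}{\texttt{MWU}}
\newcommand{\gap}{\mathsf{KKTGap}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sech}{sech}

\title{A Sharp Threshold for Follow the Regularized Leader\\ in Constrained Optimization}
\author{Claude}
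\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow the regularized leader (FTRL) was recently shown to miss the Karush--Kuhn--Tucker (KKT) points of a constrained nonconvex problem, in continuous time and with a constant learning rate. We determine when tuning the discrete-time algorithm repairs this failure, and what the repair costs. We allow FTRL to discount old gradients, and write $a_t$ for the share of the newest gradient and $\gamma_t$ for the regularization per unit of weight. For monotone, concave schedules with $\gamma_t\to0$ and $a_t/\gamma_t\to0$, the KKT gap tends to zero along a subsequence on every objective with Lipschitz gradient if and only if $\sum_t a_t\gamma_t=\infty$. Sufficiency holds for every compact convex domain and every continuous, strongly convex regularizer. Necessity holds already for multiplicative weights on a cube of fixed dimension. This yields a sharp regret barrier: among monotone schedules, the guarantee is compatible with regret $O(T^{2/3})$ and with no smaller exponent. Without discounting, it is compatible with regret $O(T/\log T)$ but not with $O(T/\log^{1+\beta}T)$ for any $\beta>0$. On the product of a ball and a box, the failure extends to all mean-based learners with a given starting point and a given tolerance below the same threshold. Finally, undiscounted Euclidean FTRL with the best learning rates $\eta_t\ge C/t$ needs $\exp(\Theta(\epsilon^{-3}))$ rounds in the worst case to reach KKT gap $\epsilon$.
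\end{abstract}

\section{Introduction}

\emph{Follow the regularized leader} (\ftrl) plays a regularized best response to the gradients it has seen. It includes multiplicative weights update (\mwu), and with learning rates of order $1/\sqrt t$ it attains the optimal $O(\sqrt T)$ regret~\citep{CL06}. When the players of a potential game use it, they are running a first-order method on the potential. One would hope that they approach stationary points, as they do under projected gradient ascent.

\citet{APPS26b} showed that this can fail. They constructed a $C^\infty$ objective on a box along which continuous-time Euclidean \ftrl{} improves forever while its Karush--Kuhn--Tucker (KKT) gap stays above a constant. The cause is memory: a direction that is profitable now is ignored because it was unprofitable in the past.

Their algorithm has a constant learning rate and treats all past gradients equally, which leaves two natural remedies. One is to decrease the learning rate, as the regret guarantee requires anyway in discrete time. The other is to discount old gradients, as is common in game solving~\citep{BS19}. We ask:
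\begin{quote}\centering
\emph{Which learning rates and discounts make \ftrl{} find stationary points,\\ and how much regret do they cost?}
\end{quote}
Projected gradient ascent with steps $1/\sqrt t$ finds stationary points and has $O(\sqrt T)$ regret, so the two goals are compatible. We show that for \ftrl{} they conflict, and we locate the boundary.

\subsection{Our results}

Given nondecreasing weights $w_t>0$, learning rates $\eta_t>0$, and a continuous, strongly convex regularizer $h$ on a compact convex set $\cX$, \ftrl{} maximizes $\Phi$ by playing
\begin{equation}\label{eq:ftrl}
x_{t+1}=\argmax_{x\in\cX}\Big\{\sum_{s\le t}w_s\ip{\nabla\Phi(x_s)}{x}-\frac{h(x)}{\eta_t}\Big\}.
\end{equation}
The usual algorithm has uniform weights $w_t=1$. With $W_t=w_1+\dots+w_t$, we call $a_t=w_t/W_t$ the \emph{forgetting rate} and $\gamma_t=1/(\eta_tW_t)$ the \emph{temperature}. A schedule is \emph{monotone} if $a_t$, $\eta_t$, and $\gamma_t$ are nonincreasing. It is \emph{concave} if $1/\eta_t$ is a concave nondecreasing function of $W_t$ that vanishes at $0$.

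Throughout, \emph{smooth} means having a Lipschitz gradient. An algorithm \emph{finds KKT points} on $\cX$ if $\liminf_t\gap(x_t)=0$ for every smooth objective on $\cX$.

\begin{theorem}[Threshold]\label{thm:threshold}
Fix a monotone, concave schedule with $\gamma_t\to0$ and $a_t/\gamma_t\to0$.
\begin{enumerate}
\item[(a)] If $\sum_ta_t\gamma_t=\infty$, then \ftrl{} finds KKT points on every domain, with every regularizer.
\item[(b)] If $\sum_ta_t\gamma_t<\infty$, there is a smooth objective on a cube of fixed dimension on which \mwu{} has $\inf_t\gap(x_t)>0$. The same is true for Euclidean \ftrl.
\end{enumerate}
\end{theorem}

The two limits in the hypothesis are the usual no-regret conditions (Lemma~\ref{lem:regret}). With uniform weights the series is $\sum_t1/(t^2\eta_t)$. So unmodified \ftrl{} does find KKT points when $\eta_t\sim(\log t)/t$, and it fails when $\eta_t\sim(\log t)^{1+\beta}/t$ with $\beta>0$. Part (b) covers the entropic regularizer, a case left open by \citet{APPS26b}, although our objective has only a Lipschitz gradient. The subsequence in (a) cannot be replaced by the whole sequence (Theorem~\ref{thm:last}).

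The main consequence concerns the true worst-case regret of the algorithm. We call a positive sequence $R$ a \emph{regret rate} if $R(t)/t$ decreases to $0$ and $R(t)/\sqrt t$ is nondecreasing.

\begin{theorem}[Regret barrier]\label{thm:barrier}
Let $R$ be a regret rate. There is a monotone schedule with which \ftrl{} has regret $O(R(T))$ and finds KKT points if and only if
\[
\sum_t\big(R(t)/t\big)^3=\infty .
\]
There is one with uniform weights if and only if $\sum_tR(t)/t^2=\infty$. Sufficiency holds for every domain and regularizer. Necessity holds for \mwu{} and Euclidean \ftrl{} on a fixed cube, and for every regularizer on a fixed product of a ball and a box.
\end{theorem}

Discounting thus lowers the price of stationarity from nearly linear regret to $T^{2/3}$, but it cannot reach $\sqrt T$. Moreover, the obstruction does not depend on the form of the update. We call a sequence \emph{mean-based with tolerance $(\delta_t)$} if each $x_{t+1}$ is a $\delta_t$-approximate best response to the weighted average of the first $t$ gradients.

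\begin{theorem}[Mean-based learners]\label{thm:mean}
There is a product $\cX$ of a ball and a box with the following property. Fix weights with $a_t\to0$, a nonincreasing tolerance with $\sum_ta_t\delta_t<\infty$, and a point $x_1\in\cX$. Then there is a single smooth objective on which every mean-based sequence starting at $x_1$ has $\gap(x_t)\ge1/40$ for all $t$.

For uniform weights and $\delta_t=O(t^{-\beta})$ with $\beta>0$, the same holds in dimension $8$ with a $C^\infty$ objective.
\end{theorem}

This covers fictitious play, follow the perturbed leader with bounded noise, and time-varying regularizers, as long as they respect the tolerance. It even covers learners that know the objective.

Lastly, we determine the cost of the undiscounted algorithm under optimal tuning. An instance is \emph{normalized} if $0\in\cX$, the diameter of $\cX$ is at most $1$, and $\nabla\Phi$ is $1$-Lipschitz with norm at most $1$.

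\begin{theorem}[Iteration complexity]\label{thm:complexity}
There are absolute constants $c,C>0$ such that, for all small $\epsilon$, Euclidean \ftrl{} with uniform weights satisfies the following.
\begin{enumerate}
\item[(a)] With $\eta_t=1/(\epsilon t)$, it reaches KKT gap at most $\epsilon$ within $\exp(C/\epsilon^3)$ rounds on every normalized instance.
\item[(b)] On one normalized instance of dimension at most $C$, its KKT gap exceeds $\epsilon$ for the first $\exp(c/\epsilon^3)$ rounds, for all learning rates $\eta_t\ge C/t$. These may be nonmonotone and may depend on the instance.
\end{enumerate}
\end{theorem}

\paragraph{Proof overview}
We measure time by $\tau_t=a_1+\dots+a_t$, so that one unit is about one memory length. At low temperature, a large KKT gap means that the current gradient is far from the average gradient. For this to persist, the iterate must move a constant distance in each unit of $\tau$. Such a move raises the regularized objective by order $\gamma_t$. Staying nonstationary forever therefore costs $\sum_ta_t\gamma_t$, which a bounded objective cannot pay if the series diverges. The regret per round is of order $r=\gamma_t+a_t/\gamma_t$, so $a_t\gamma_t\le r^3$. This explains the exponent $2/3$.

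When the series converges, we must build an objective that pays exactly this cost. We use an idea of \citet{APPS26b}: an oscillation gives auxiliary coordinates gradients that are positive in turn but negative on average. The difficulty is to sustain the oscillation when the series converges arbitrarily slowly. Two visits with objective values $E$ apart, and with small gradients, must be about $\sqrt E$ apart in space. We arrange this with extra coordinates that record the elapsed time along a snowflake curve (Section~\ref{sec:track}). For Theorems~\ref{thm:mean} and~\ref{thm:complexity}, we make this curve an attracting track on a sphere. Best responses on a ball are nearly unique, so the learner has almost no control over the resulting clock.

\subsection{Further related work}

\paragraph{FTRL in potential systems}
\citet{APPS26a} proved exponential lower bounds in finite potential games for $\eta_t=t^{-\alpha}$ with $\alpha\in[0,1)$. They also established the potential property for small constant learning rates, and an $\exp(O(\epsilon^{-2}))$ upper bound for a modified algorithm that rejects insufficiently improving steps. \citet{APPS26b} proved convergence of continuous-time Euclidean \ftrl{} for analytic objectives on polytopes, and \citet{CFS26} proved iterate convergence of Bregman methods under definability assumptions. Our positive result requires neither a modified update nor analyticity.

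\paragraph{Smooth fictitious play}
The regularized potential in Section~\ref{sec:positive} is a classical Lyapunov function. It appears in the analysis of smooth fictitious play~\citep{HS02}, of discounted score dynamics at a fixed temperature~\citep{CGM15}, and of unconstrained nonconvex dual averaging~\citep{JD20}. Vanishing temperatures were studied by \citet{LC06} and \citet{BF13}. Convergence results for fictitious play in potential games evaluate the gradient at the average strategy, which in general differs from averaging the gradients. Our recursion for the error of the average gradient is standard~\citep[e.g.,][]{MHK20}.

\paragraph{Forgetfulness}
Mean-based learning was introduced by \citet{BMSW18}; we use a pathwise, anytime version for convex sets. \citet{Cai24} showed that fast last-iterate convergence in zero-sum games requires forgetful algorithms. Our threshold measures how much forgetting first-order stationarity requires.

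\paragraph{Fractal curves}
The use of a fractal curve to let a function increase while its gradient stays small goes back to \citet{Whi35}.

\section{Preliminaries}

\subsection{Constrained optimization and KKT gap}

The domain $\cX$ is compact and convex with diameter $D>0$, and all norms are Euclidean. The objective $\Phi$ is to be maximized and has an $L$-Lipschitz gradient.

\begin{definition}[KKT gap]
$\gap(x)=\max_{x'\in\cX}\ip{\nabla\Phi(x)}{x'-x}$.
\end{definition}

On a product domain, a deviation in any one block gives a lower bound on the gap.

\subsection{Weighted FTRL and mean-based learning}

A \emph{regularizer} is a continuous $1$-strongly convex function $h:\cX\to[0,H]$ with minimum $0$. \ftrl{} starts at $x_1=\argmin h$. Since weights are nondecreasing, $a_t\ge1/t$, and so $\tau_t=\sum_{s\le t}a_s\to\infty$. We write $g_t=\nabla\Phi(x_t)$ and
\[
m_t=\frac1{W_t}\sum_{s\le t}w_sg_s,\qquad
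\lambda_t=\frac{1/\eta_t-1/\eta_{t-1}}{w_t}\quad(\text{with }1/\eta_0=0).
\]
Then $a_1=1$, and \eqref{eq:ftrl} becomes
\begin{equation}\label{eq:rec}
\begin{gathered}
m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad \gamma_t=(1-a_t)\gamma_{t-1}+a_t\lambda_t,\\
x_{t+1}=\argmax_{x\in\cX}\{\ip{m_t}{x}-\gamma_th(x)\}.
\end{gathered}
\end{equation}
A schedule is concave exactly when $\lambda_t$ is nonnegative and nonincreasing. In that case $\gamma_t$ is nonincreasing and $\gamma_t\ge\lambda_t$. A monotone schedule satisfies
\begin{equation}\label{eq:mono}
0\le\lambda_t\le\gamma_1,\qquad(1-a_t)\gamma_{t-1}\le\gamma_t\le\gamma_{t-1}.
\end{equation}

The update \eqref{eq:rec} makes sense for arbitrary vectors $g_t$. Let $\Reg_B(T)$ be the supremum of $\max_x\sum_{t\le T}\ip{g_t}{x-x_t}$ over all sequences with $\|g_t\|\le B$. \emph{Regret $O(R(T))$} means that $\Reg_B(T)=O(R(T))$ for every fixed $B$.

\begin{definition}[Mean-based sequence]
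A sequence $(x_t)$ is mean-based with tolerance $(\delta_t)$ if $\ip{m_t}{x-x_{t+1}}\le\delta_t$ for all $x\in\cX$ and $t\ge1$.
\end{definition}

By \eqref{eq:rec}, \ftrl{} is mean-based with tolerance $H\gamma_t$.

\section{A track that records time}\label{sec:track}

We rely on two classical results. The first is a special case of the embedding theorem of \citet{Ass83}. The second is Whitney's extension theorem for Lipschitz gradients~\citep{Wel73,ALM18}.

\begin{theorem}\label{thm:assouad}
There are constants $k_0,K_0$ and a map $f:[0,1]\to\R^{k_0}$ with $f(0)=0$ and $|s-s'|^{1/2}\le\|f(s)-f(s')\|\le K_0|s-s'|^{1/2}$ for all $s,s'$.
\end{theorem}

\begin{theorem}\label{thm:whitney}
Let $S\subseteq\R^k$, $f_0:S\to\R$, and $f_1:S\to\R^k$ satisfy, for all $x,y\in S$,
\[
|f_0(y)-f_0(x)-\ip{f_1(x)}{y-x}|\le C\|y-x\|^2,\qquad\|f_1(y)-f_1(x)\|\le C\|y-x\|.
\]
Then some $F:\R^k\to\R$ with an $O(C)$-Lipschitz gradient has $F=f_0$ and $\nabla F=f_1$ on $S$.
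\end{theorem}

An \emph{amplitude} is a $C^\infty$ function $A:\R\to(0,\infty)$ with $\int A\le1$ and $|A^{(i)}|\le A/10$ for $i=1,2,3$. It describes how much objective value is spent per unit of $\tau$. Every amplitude is at most $1$ and tends to $0$ at $\pm\infty$.

We obtain amplitudes by smoothing. If $b\ge0$ and $0<\int b\le1/400$, then
\[
\cS b(\tau)=\int b(\sigma)\sech\big((\tau-\sigma)/100\big)\,d\sigma
\]
is an amplitude, because the kernel has integral $100\pi$ and satisfies the derivative bounds. Moreover, for every unit interval $I$ containing $\tau$,
\begin{equation}\label{eq:smooth}
\tfrac12\textstyle\int_Ib\le\cS b(\tau)\le400\sup b .
\end{equation}

\begin{lemma}[Track]\label{lem:track}
There are absolute constants $k,c,C$ with the following property. For every amplitude $A$, there is a $C^\infty$ curve $p:\R\to\R^k$ on the unit sphere, with last coordinate at least $\sqrt3/2$ and with limits at $\pm\infty$, such that $\|p^{(i)}\|\le C\sqrt A$ for $i=1,2,3$ and
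\begin{equation}\label{eq:sep}
\|p(\tau)-p(\sigma)\|^2\ge c\min\{1,\tau-\sigma\}\int_\sigma^\tau A\qquad\text{for all }\sigma<\tau .
\end{equation}
\end{lemma}

The track may have infinite length. The proof of this lemma, and all other omitted proofs, are in Appendix~\ref{app}.

\section{Nonconvergence below the threshold}

Both constructions have three blocks $x=(z,u,v)$. The block $z\in\R^k$ follows the track, and $u\in\R^2$ oscillates. The block $v$ has one auxiliary coordinate $v_n$ for each $n\in\cN=\{(\pm1,0),(0,\pm1)\}$.

\subsection{Multiplicative weights and Euclidean FTRL on a cube}

On $[-1,1]^{k+6}$, both algorithms start at $0$ and play $x_{t+1}=Q(m_t/\gamma_t)$ coordinatewise. For Euclidean \ftrl, $Q$ is clipping to $[-1,1]$. For \mwu, where each coordinate is a mixture of the two actions $\pm1$, we have $Q=\tanh$. The next result contains Theorem~\ref{thm:threshold}(b).

\begin{theorem}\label{thm:cube}
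Fix either algorithm and a monotone schedule with $a_t\to0$ and $\sum_ta_t\gamma_t<\infty$. There is a smooth objective on $[-1,1]^{k+6}$ with $\inf_t\gap(x_t)>0$.
\end{theorem}

\begin{proof}
We prescribe the whole trajectory, and then find a smooth $F$ that realizes it for
\[
\Phi(z,u,v)=F(z,u)+\sum_{n\in\cN}(1+v_n)\big(\ip nu-c_0\big).
\]

\emph{The moving coordinates.} Note that $\gamma_t\to0$. Let $\gamma(\tau)$ interpolate the values $\gamma(\tau_t)=\gamma_t$ log-linearly, and be constant for $\tau\le1$. By \eqref{eq:mono} and $a_t\le a_2<1$ for $t\ge2$, the function $\log\gamma$ is Lipschitz. Hence $\int_0^\infty\gamma<\infty$. By \eqref{eq:smooth}, there is an amplitude $A$ with $\gamma=O(A)$ on $[1,\infty)$. Let $p$ be its track.

Mollifying and rescaling $\gamma$ gives a function $\bar\gamma$ with $|\bar\gamma'|,|\bar\gamma''|=O(\gamma)$ such that $\theta=\bar\gamma/\gamma$ is Lipschitz with values in $[\theta_0,1/2]$, for some $\theta_0>0$. For a frequency $\omega\ge1$, put
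\[
y(\tau)=(p(\tau),\cos\omega\tau,\sin\omega\tau),\qquad\mu=\bar\gamma\,y,\qquad\xi=Q(\theta y).
\]
We want the $(z,u)$-part of $m_t$ to be $\mu(\tau_t)$. The $(z,u)$-part of $x_t$ is then $\xi_1=0$, and $\xi_t=\xi(\tau_{t-1})$ for $t\ge2$. The $(z,u)$-part of the gradient must be
\[
\hat g_1=\mu(\tau_1),\qquad\hat g_t=\mu(\tau_{t-1})+\frac{\mu(\tau_t)-\mu(\tau_{t-1})}{a_t}\quad(t\ge2).
\]

\emph{The auxiliary coordinates.} Put $c_0=Q(\theta_0/\sqrt2)/2$, so that $\max_n\ip n{u_t}\ge2c_0$ for $t\ge2$. Let $\bar u_t$ be the weighted average of $u_1,\dots,u_t$. We claim that $\limsup_t\|\bar u_t\|=O(1/\omega)$, with a constant independent of $\omega$.

Since $Q$ is odd, $I(\theta,\psi)=\int_0^\psi Q(\theta(\cos s,\sin s))\,ds$ is periodic in $\psi$. It is therefore bounded and uniformly Lipschitz in $\theta$. So $J(\tau)=I(\theta(\tau),\omega\tau)/\omega$ satisfies $J=O(1/\omega)$ and $J(\tau_t)-J(\tau_{t-1})=a_t\big(u_t+O(1/\omega+\omega a_t)\big)$. It follows that
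\[
\bar u_t-J(\tau_t)=(1-a_t)\big(\bar u_{t-1}-J(\tau_{t-1})\big)+a_t\,O(1/\omega+\omega a_t).
\]
This proves the claim, because $a_t\to0$ and $\sum_ta_t=\infty$.

Fix $\omega$ so large that eventually $\|\bar u_t\|\le c_0/2$. From now on, constants may depend on $\omega$. The auxiliary coordinates must be $v_{n,1}=0$ and $v_{n,t+1}=Q\big((\ip n{\bar u_t}-c_0)/\gamma_t\big)$. The argument of $Q$ is eventually at most $-c_0/(2\gamma_t)$, and it changes by $O(a_t/\gamma_t)$ in round $t$. Both $1+Q$ and $Q'$ decay at least exponentially at $-\infty$. Hence $1+v_{n,t}=O(\gamma_t)$ and $v_{n,t+1}-v_{n,t}=O(a_t)$.

\emph{Extension.} We need $\nabla F(\xi_t)=f_t$, where $f_t=\hat g_t-\big(0,\sum_n(1+v_{n,t})n\big)$. Since $\mu,\mu',\mu''=O(\gamma)$ and $a_{t+1}\le a_t$, we have for $t\ge2$
\[
\|f_t\|=O(A(\tau_{t-1})),\qquad\|f_{t+1}-f_t\|=O(a_t),\qquad\|\xi_{t+1}-\xi_t\|=O(a_t).
\]
Assign to $\xi_t$ the value $F_t=\sum_{2\le i<t}\ip{f_i}{\xi_{i+1}-\xi_i}$. The map $Q$ is bi-Lipschitz on $[-1/2,1/2]$ and $\|y\|=\sqrt2$. So $y$ is a Lipschitz function of $\xi$, that is, $\|y(\tau)-y(\sigma)\|=O(\|\xi(\tau)-\xi(\sigma)\|)$. Take $s,t\ge2$, and let $\ell=|\tau_{t-1}-\tau_{s-1}|$.
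\begin{itemize}
\item If $\ell\le1/\omega$, the last two coordinates of $y$ give $\ell=O(\|\xi_t-\xi_s\|)$. Also $\|f_t-f_s\|=O(\ell)$, and $F_t-F_s-\ip{f_s}{\xi_t-\xi_s}=\pm\sum_i\ip{f_i-f_s}{\xi_{i+1}-\xi_i}=O(\ell^2)$, where $i$ runs between $s$ and $t$.
\item If $\ell>1/\omega$, each of $|F_t-F_s|$, $\|f_s\|$, and $\|f_t\|$ is $O\big(|\int_{\tau_{s-1}}^{\tau_{t-1}}A|\big)$. By \eqref{eq:sep}, this is $O(\|\xi_t-\xi_s\|^2)$.
\end{itemize}
The point $\xi_1=0$ is at a positive distance from the others, and all data are bounded. So Theorem~\ref{thm:whitney} provides $F$, and by induction the algorithm follows the prescribed trajectory.

\emph{The gap.} For large $t$, some auxiliary coordinate is negative and has partial derivative at least $c_0$. Thus $\gap(x_t)\ge c_0$. In every round $z_t$ is interior, and the $z$-part of $\hat g_t$ is nonzero because distinct points of the track are not parallel. So the remaining finitely many gaps are positive.
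\end{proof}

\subsection{A trap for all mean-based learners}

The objective above is fitted to one trajectory. To defeat a whole class of learners, we make the trajectory attracting.

\begin{definition}[Clock]\label{def:clock}
A \emph{clock} with constant $K$ consists of a $C^2$ curve $p$ on the unit sphere of $\R^k$ with last coordinate at least $\sqrt3/2$, positive $C^2$ functions $d$ and $A$, and maps $F:\R^k\to\R$ and $G:\R^k\to\R^2$ with $K$-Lipschitz derivatives. Put $U(\tau)=A(\tau)(\cos100\tau,\sin100\tau)$, and let $P$ be the orthogonal projection onto $p'(\tau)^\perp$. We require that for some $\Lambda\in[1,K]$, all $\tau\ge0$, and all $\|e\|\le d(\tau)/K$:
\begin{enumerate}
\item[(C1)] $A\le d^2\le1$, $\ d/K\le\|p'\|\le Kd$, $\ \|p''\|\le Kd$, $\ |d'|\le d/20$, $\ |A'|\le A/10$, $\ |A''|\le A$;
\item[(C2)] $\|\nabla F(p+e)-p'+\Lambda Pe\|\le\sqrt{\Lambda-1}\,\|e\|+K\|e\|^2/d$;
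\item[(C3)] $G(p)=U+U'$ and $\|DG(p+e)\|\le KA/d$.
\end{enumerate}
\end{definition}

Thus $F$ pushes along the track and pulls toward it, while $G$ turns the position on the track into a rotating signal.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] Every amplitude $A$ belongs to a clock with $d=\sqrt A$, with absolute constants $k$ and $K$, and with $\|DG\|\le K\sup_{\R}\sqrt A$ everywhere.
\item[(b)] There is a clock with $k=2$, with $F,G\in C^\infty$, and with $A(\tau)=c\exp(-\sqrt{\tau+100})$ for some $c>0$.
\end{enumerate}
\end{lemma}

\paragraph{The objective}
Fix a clock and $\epsilon\in(0,1]$. Let $\rho>0$ be small, depending only on $K$, and put $\alpha=\rho^2/\epsilon$. On $\cX_\epsilon=\{\|z\|\le1\}\times[-\epsilon,\epsilon]^2\times[0,1]^{\cN}$, define
\begin{equation}\label{eq:obj}
\Phi(z,u,v)=\tfrac12\|z\|^2+F(z)+\alpha\ip u{G(z)}+\sum_{n\in\cN}v_n\big(\ip nu-\tfrac9{10}\epsilon\big).
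\end{equation}

To control the auxiliary coordinates we use $\psi(s)=\frac12(1+s)+\frac35(1-s^2)$. By concavity, $\psi\ge0$ on $[-1,1]$ and $\psi\ge1$ on $[-\frac1{10},1]$. Set
\[
N_n(\tau)=\int_0^\tau\Big(\psi\big(\ip n{U(\sigma)}/A(\sigma)\big)-\tfrac45\Big)\,d\sigma .
\]
The integrand is a sum of two sinusoids, with amplitudes $\frac12,\frac3{10}$ and frequencies $100,200$. Hence $|N_n|\le1/50$.

We say that $m=(m_z,m_u,(m_n)_n)$ is \emph{trapped at phase $\varphi\ge0$} if, with all functions evaluated at $\varphi$,
\begin{equation}\label{eq:trap}
\|m_z-p\|\le\rho d,\qquad\|m_u-\alpha U\|\le\alpha A/20,\qquad m_n\le\epsilon\big(N_n-\tfrac1{20}\big)\quad(n\in\cN).
\end{equation}
A point $(z,u,v)\in\cX_\epsilon$ is an \emph{admissible response} to such an $m$ if
\begin{equation}\label{eq:adm}
\Big\|z-\frac{m_z}{\|m_z\|}\Big\|\le\rho^2d,\qquad\sum_nv_n\le\rho\alpha A,\qquad\ip nu\le0\ \text{ whenever }\ip n{m_u}\le-\frac{\alpha A}{20}.
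\end{equation}

\begin{lemma}[Forward invariance]\label{lem:trap}
Let $m$ be trapped at phase $\varphi$, let $x$ be an admissible response, and let $0<a\le\rho^2$. Then $(1-a)m+a\nabla\Phi(x)$ is trapped at a phase in $[\varphi+a/2,\varphi+2a]$.
\end{lemma}

\begin{lemma}\label{lem:resp}
Let $m$ be trapped at phase $\varphi$.
\begin{enumerate}
\item[(a)] If $\epsilon=1$ and $\max_{x'}\ip m{x'-x}\le\rho^4A(\varphi)/40$, then $x$ is admissible and $\gap(x)\ge1/40$.
\item[(b)] If $x$ is the projection of $m/\gamma$ onto $\cX_\epsilon$ with $0<\gamma\le1/2$, then $x$ is admissible. If also $\gamma\le\rho^2A(\varphi)/(2\epsilon^2)$, then $\gap(x)\ge\epsilon/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:trap}, we have $\|m_z\|\ge1/2$ and $m_n\le-0.03\epsilon$ for all $n$. Also, some $n^*\in\cN$ has $\ip{n^*}{m_u}\ge\alpha A/2$.

For (a), put $\delta=\rho^4A/40$ and deviate in one block at a time. The ball gives $\|z-m_z/\|m_z\|\|^2\le2\delta/\|m_z\|\le\rho^4d^2$. The auxiliary block gives $\sum_nv_n\le\delta/0.03\le\rho^3A$. If the last condition in \eqref{eq:adm} failed, changing one coordinate of $u$ would gain at least $\rho^2A/20>\delta$. Finally, $1-\ip{n^*}u\le2\delta/(\rho^2A)\le1/20$. So the partial derivative in $v_{n^*}$ is at least $1/20$, while $v_{n^*}\le1/2$.

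For (b), we have $z=m_z/\|m_z\|$ and $v=0$, and $u$ has the same signs as $m_u$. Under the extra condition $\ip{n^*}u=\epsilon$, so the partial derivative in $v_{n^*}$ is $\epsilon/10$.
\end{proof}

\paragraph{Initialization}
The vector $m^*=(p(0),\alpha U(0),(-\epsilon/20)_n)$ is trapped at phase $0$. Suppose that the last $z$-coordinate of $x_1$ is at most $0$. Let $\chi\in C^\infty$ equal $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. For $M\ge1$, and with $z^{(k)}$ the last coordinate of $z$, put
\[
\Phi_M(x)=\Phi(x)+\chi(z^{(k)})\,\ip{Mm^*-\nabla\Phi(x_1)}{x-x_1}.
\]
Then $\nabla\Phi_M(x_1)=Mm^*$, and moving $z$ to $p(0)$ shows that the gap at $x_1$ is at least $1/2$. Also $\Phi_M=\Phi$ near every admissible response.

For a run on $\Phi_M$, set $\zeta_t=W_t/(W_t+(M-1)w_1)\in[1/M,1]$ and $\tilde m_t=\zeta_tm_t$. Then
\[
\tilde m_1=m^*,\qquad\tilde m_t=(1-\zeta_ta_t)\tilde m_{t-1}+\zeta_ta_tg_t\quad(t\ge2).
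\]
Relative to $\tilde m_t$, the tolerance is $\zeta_t\delta_t$ and the temperature is $\zeta_t\gamma_t$. Moreover,
\begin{equation}\label{eq:null}
\sup_t\zeta_tb_t\to0\ \text{ as }M\to\infty,\qquad\text{for every nonnegative sequence }b_t\to0 .
\end{equation}
So if $a_t\to0$, we may assume $\zeta_ta_t\le\rho^2$. By Lemma~\ref{lem:trap}, as long as the responses are admissible, $\tilde m_t$ is trapped at phases with
\begin{equation}\label{eq:phase}
\varphi_1=0,\qquad\zeta_ta_t/2\le\varphi_t-\varphi_{t-1}\le2\zeta_ta_t,\qquad\varphi_t\le2\tau_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take $\cX=\cX_1$. By reflecting the ball, we may assume that the last $z$-coordinate of $x_1$ is at most $0$. Note that $\delta_t\to0$. We first find a clock and a number $\varphi_*$ such that
\begin{equation}\label{eq:need}
\delta_t\le\rho^4A(\varphi)/40\qquad\text{whenever }\varphi_*\le\varphi\le2\tau_t .
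\end{equation}
We may assume $\delta_t>0$, by adding $2^{-t}$. The function $b(\varphi)=\max\{\delta_t:2\tau_t\ge\varphi\}$ is nonincreasing, and $\int_0^\infty b=2\sum_ta_t\delta_t<\infty$. For large $\varphi_*$, the function $A=\cS(80\rho^{-4}b\,\one_{[\varphi_*-1,\infty)})$ is an amplitude, and \eqref{eq:smooth} gives \eqref{eq:need}. We use the clock of Lemma~\ref{lem:clock}(a), for which $\rho$ does not depend on $A$.

For uniform weights and $\delta_t=O(t^{-\beta})$, we use the clock of Lemma~\ref{lem:clock}(b) instead. Here $\varphi\le2\tau_t\le2+2\log t$ implies $\delta_t=O(e^{-\beta\varphi/2})$, which gives \eqref{eq:need}.

By \eqref{eq:null}, we can choose $M$ so that $\zeta_t\delta_t\le\rho^4\min_{[0,\varphi_*]}A/40$ for all $t$. Then Lemma~\ref{lem:resp}(a) applies to $\tilde m_t$ and $x_{t+1}$ at every phase in $[0,2\tau_t]$. By induction and \eqref{eq:phase}, every $x_{t+1}$ is admissible and has gap at least $1/40$.
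\end{proof}

The order of quantifiers matters here. A sequence that sits at a KKT point is mean-based, so $x_1$ must be fixed before the objective. The tolerance is also fixed first, and $\Phi_M$ has a large gradient at $x_1$. Theorem~\ref{thm:mean} therefore does not cover learners whose tolerance grows with the observed gradient norms.

\section{Convergence above the threshold, and its price}\label{sec:positive}

\subsection{The potential property}

Put $\Psi_t=\ip{m_t}\cdot-\gamma_th$, $\ell_t=\ip{g_t}\cdot-\lambda_th$, and $\Delta_t=x_{t+1}-x_t$. By \eqref{eq:rec}, $\Psi_t=(1-a_t)\Psi_{t-1}+a_t\ell_t$. The point $x_{t+1}$ maximizes the $\gamma_t$-strongly concave function $\Psi_t$, and $x_t$ maximizes $\Psi_{t-1}$. Therefore, for arbitrary vectors $g_t$,
\begin{equation}\label{eq:step}
\ip{g_t}{\Delta_t}-\lambda_t\big(h(x_{t+1})-h(x_t)\big)\ge\frac{\gamma_t}{2a_t}\|\Delta_t\|^2 .
\end{equation}

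\begin{theorem}\label{thm:upper}
Fix a concave schedule with $2La_t\le\gamma_t$ for all $t\ge t_0$, where $t_0\ge2$. Let $B=\max_\cX\|\nabla\Phi\|$ and $e_t=g_t-m_{t-1}$. Then $\gap(x_t)\le H\gamma_{t-1}+D\|e_t\|$ for $t\ge2$, and
\[
\sum_{t\ge t_0}a_t\gamma_t\|e_t\|^2\le4\gamma_1B^2+4L^2(BD+\gamma_1H).
\]
\end{theorem}

\begin{proof}
The first claim holds because \ftrl{} is mean-based with tolerance $H\gamma_t$. Let $V_t=\Phi(x_t)-\lambda_th(x_t)$. For $t\ge t_0$, smoothness, \eqref{eq:step}, and $\lambda_{t+1}\le\lambda_t$ give $V_{t+1}-V_t\ge\gamma_t\|\Delta_t\|^2/(4a_t)$. Hence
\[
\sum_{t\ge t_0}\frac{\gamma_t}{a_t}\|\Delta_t\|^2\le4(BD+\gamma_1H).
\]
Next, $e_{t+1}=(1-a_t)e_t+(g_{t+1}-g_t)$. By convexity, $\|e_{t+1}\|^2\le(1-a_t)\|e_t\|^2+L^2\|\Delta_t\|^2/a_t$. Since $\gamma_{t+1}\le\gamma_t$,
\[
a_t\gamma_t\|e_t\|^2\le\gamma_t\|e_t\|^2-\gamma_{t+1}\|e_{t+1}\|^2+L^2\frac{\gamma_t}{a_t}\|\Delta_t\|^2 .
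\]
Summing, and using $\|e_{t_0}\|\le2B$, completes the proof.
\end{proof}

If $\sum_ta_t\gamma_t=\infty$, this forces $\liminf_t\|e_t\|=0$, which proves Theorem~\ref{thm:threshold}(a). If $a_t\gamma_t=\Omega(1/t)$ and $\gamma_t\to0$, Kronecker's lemma gives the stronger conclusion $\frac1T\sum_{t\le T}\gap(x_t)\to0$.

\subsection{The regret barrier}

Part (a) below is the standard regret analysis, adapted to weights. Part (b) shows that both of its terms are incurred.

\begin{lemma}\label{lem:regret}
Fix a domain and a regularizer.
\begin{enumerate}
\item[(a)] For a concave schedule, $\Reg_B(T)\le\sum_{t\le T}(H\lambda_t+2B^2a_t/\gamma_t)$.
\item[(b)] For a monotone schedule, there are $B,c,C>0$ such that for all $T$,
\[
\Reg_B(T)\ge cT\gamma_T\qquad\text{and}\qquad\Reg_B(T)\ge cT\min\{1,a_T/\gamma_{\lceil T/2\rceil}\}-C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
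Put $r_t=R(t)/t$, scaled so that $r_1=1$. Since $tr_t^2$ is nondecreasing,
\[
r_t^2\ge1/t,\qquad r_{t-1}^2\le2r_t^2,\qquad r_t^{-2}\le r_{t-1}^{-2}+1,\qquad\textstyle\sum_{t\le T}r_t\le2Tr_T .
\]

\emph{Necessity.} If the regret is $O(R(T))$, Lemma~\ref{lem:regret}(b) gives $\gamma_t=O(r_t)$ and then $a_t=O(r_{\lceil t/2\rceil}^2)$. Thus $a_t\to0$, and $\sum_tr_t^3<\infty$ implies $\sum_ta_t\gamma_t<\infty$. For uniform weights, $\sum_tr_t/t<\infty$ implies the same. Now apply Theorem~\ref{thm:cube}, or Theorem~\ref{thm:mean} with $\delta_t=H\gamma_t$.

\emph{Sufficiency.} Take $\lambda_t=r_t$, so that $\gamma_t\ge r_t$ and $\gamma_t\to0$. For the first statement, take $a_t=1/(1+r_{t-1}^{-2})$ for $t\ge2$. Then $r_t^2/2\le a_t\le2r_t^2$. Also $1/a_t-1\le1/a_{t-1}$, which says that the weights are nondecreasing. For the second statement, take $a_t=1/t\le r_t^2$.

Both schedules are monotone and concave, with $a_t/\gamma_t\le2r_t$. So Lemma~\ref{lem:regret}(a) gives regret $O(Tr_T)$. Finally, $a_t\gamma_t$ is at least $r_t^3/2$ in the first case and $r_t/t$ in the second, so Theorem~\ref{thm:threshold}(a) applies.
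\end{proof}

For $R(T)=T^{2/3}$, this schedule has $a_t\gamma_t\ge1/(2t)$. Its time-averaged KKT gap therefore tends to zero.

\subsection{Iteration complexity and the last iterate}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
(a) Here $\gamma_t=\lambda_t=\epsilon$ and $H\le1/2$. Theorem~\ref{thm:upper} with $t_0=\lceil2/\epsilon\rceil$ gives $\sum_{t\ge t_0}\epsilon\|e_t\|^2/t\le10$. Once $\log(T/t_0)\ge40/\epsilon^3$, some $t\le T$ has $\|e_t\|\le\epsilon/2$, and then $\gap(x_t)\le\epsilon$.

(b) Put $\ell=\rho^2/(3200\epsilon^3)$ and $A=\cS(8\epsilon^3\rho^{-2}\one_{[0,\ell]})$. For small $\epsilon$, \eqref{eq:smooth} gives $A\ge4\epsilon^3/\rho^2$ on $[0,\ell]$ and $A\le\epsilon^2$ everywhere. Take the clock of Lemma~\ref{lem:clock}(a), $x_1=0$, and $M=\rho^{-2}$, so that $\zeta_ta_t\le\rho^2$. We use the objective $\Phi_M(x)+\epsilon y$ on $\cX_\epsilon\times[0,1]$.

Since $\alpha\|u\|=O(1)$ and $\alpha\|DG\|=O(1)$, the gradient and its Lipschitz constant are bounded by absolute constants. Let $\eta_t\ge2/t$ be arbitrary, so that $\gamma_t\le1/2$. By Lemma~\ref{lem:resp}(b), all responses are admissible, and $\varphi_t\le2+2\log t$. Consider a round with $2+2\log t\le\ell$.
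\begin{itemize}
\item If $\gamma_t\le2\epsilon$, Lemma~\ref{lem:resp}(b) shows that the next iterate has gap at least $\epsilon/10$.
\item If $\gamma_t>2\epsilon$, then $y_{t+1}=\epsilon/\gamma_t<1/2$, so its gap is at least $\epsilon/2$.
\end{itemize}
The gap is thus at least $\epsilon/10$ for $\exp(\Omega(\epsilon^{-3}))$ rounds. Rescaling the domain and the objective by absolute constants normalizes the instance. This changes gaps and learning rates by absolute factors, and the claim follows after rescaling $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:last}
For every schedule with $a_t\to0$ and $\gamma_t\to0$, there is a smooth objective on $\cX_1$ on which Euclidean \ftrl{} has $\limsup_t\gap(x_t)\ge1/10$.
\end{theorem}

\begin{proof}
The function $b(\varphi)=\sup\{\gamma_t:2\tau_t\ge\varphi\}$ is nonincreasing and tends to $0$. Choose $\sigma_j\to\infty$ so fast that $A=\cS\big(4\rho^{-2}\sum_jb(\sigma_j)\one_{[\sigma_j,\sigma_j+1]}\big)$ is an amplitude. Take its clock, and use $\Phi_M$ with $M$ so large that $\zeta_t\gamma_t\le1/2$ and $\zeta_ta_t\le\rho^2$. Then all responses are admissible.

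By \eqref{eq:phase}, the phase tends to infinity in steps shorter than $1$, so it visits every interval $[\sigma_j,\sigma_j+1]$. At such a visit, $\gamma_t\le b(\sigma_j)\le\rho^2A(\varphi_t)/2$. Lemma~\ref{lem:resp}(b) then gives gap at least $1/10$.
\end{proof}

\section{Conclusions}

For monotone, concave no-regret schedules, the series $\sum_ta_t\gamma_t$ decides whether \ftrl{} finds KKT points. Tuning can therefore repair the algorithm, but for monotone schedules the repair costs nearly linear regret without discounting, and regret exponent $2/3$ with it. Projected gradient ascent pays neither price.

Our thresholds are sharp for objectives with Lipschitz gradients. For $C^\infty$ objectives, we proved failure only for uniform weights and polynomially small tolerance, and the exact threshold may differ. We also leave open nonmonotone schedules such as restarts, and unbounded regularizers such as the logarithmic barrier.

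\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Put $d=\sqrt A$ and $E(\tau)=\int_{-\infty}^\tau A$. Let $f$ be given by Theorem~\ref{thm:assouad}, and let $q$ be the convolution of $f\circ E$ with a $C^\infty$ probability density supported in $[-\vartheta,\vartheta]$. For $|s|\le\vartheta\le1$,
\[
\|f(E(\tau+s))-f(E(\tau))\|\le K_0\sqrt{2\vartheta}\,d(\tau).
\]
So for a small absolute $\vartheta$ we have $\|q-f\circ E\|\le d/8$. The derivatives of the density integrate to zero, so also $\|q^{(i)}\|=O(d)$ for $i=1,2,3$.

If $\tau-\sigma\ge1$, then $E(\tau)-E(\sigma)\ge\frac12\max\{A(\sigma),A(\tau)\}$, and hence
\[
\|q(\tau)-q(\sigma)\|\ge\tfrac12\sqrt{E(\tau)-E(\sigma)} .
\]
If $0<\tau-\sigma\le1$, we use the spiral $o(\tau)=d(\tau)(\cos\tau,\sin\tau)$. It satisfies
\[
\|o(\tau)-o(\sigma)\|\ge d(\tau)\sin(\tau-\sigma)\ge d(\tau)(\tau-\sigma)/2,
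\]
and its first three derivatives are $O(d)$.

Let $\tilde p=c_1(q,o)$, where the absolute constant $c_1$ makes $\|\tilde p\|\le1/2$. Then $p=(\tilde p,\sqrt{1-\|\tilde p\|^2})$ satisfies \eqref{eq:sep}, and it satisfies the derivative bounds since $d\le1$. It has limits at $\pm\infty$ because $f\circ E$ does and $d\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
(a) Let $p$ be the track of $A$. All constants in this part are absolute. Letting $\sigma\to\tau$ in \eqref{eq:sep} gives $\|p'\|=\Omega(d)$, so (C1) holds.

\emph{Motion along the track.} Prescribe the value $\int_{-\infty}^\tau\|p'\|^2$ and the gradient $p'(\tau)$ at $p(\tau)$. We check the hypotheses of Theorem~\ref{thm:whitney}, writing $\Delta=\|p(\tau)-p(\sigma)\|$.

If $|\tau-\sigma|\le1$, the Taylor remainder is $\int_\sigma^\tau\ip{p'(s)-p'(\sigma)}{p'(s)}\,ds=O(d^2|\tau-\sigma|^2)$, and the gradients differ by $O(d|\tau-\sigma|)$. By \eqref{eq:sep}, $d|\tau-\sigma|=O(\Delta)$. If $|\tau-\sigma|\ge1$, the values differ by $O(|\int_\sigma^\tau A|)=O(\Delta^2)$, and both gradients are $O(\Delta)$.

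We obtain a function $F_0$ with an $L_0$-Lipschitz gradient and $\nabla F_0(p)=p'$. Set $\Lambda=1+L_0^2$.

\emph{A tube around the track.} Let $r$ be a small constant, and let $z=p(\tau)+e$ with $\|e\|<rd(\tau)$. By \eqref{eq:sep}, every $\sigma$ with $\|z-p(\sigma)\|\le\|e\|$ has $|\sigma-\tau|=O(\|e\|/d)$. On that range, the second derivative of $\sigma\mapsto\frac12\|z-p(\sigma)\|^2$ is $\|p'\|^2-\ip{z-p}{p''}=\Omega(d^2)$. So $z$ has a unique nearest point $p(\phi(z))$ on the track. By the implicit function theorem, $\phi$ is $C^\infty$ on the tube of all such $z$, and
\[
\nabla\phi=\frac{p'}{\|p'\|^2-\ip{z-p}{p''}}\bigg|_{\phi(z)}=O(1/d),\qquad\nabla^2\phi=O(1/d^2).
\]
The function $D_0(z)=\frac12\|z-p(\phi(z))\|^2$ has gradient $z-p(\phi(z))$. Its Hessian is $I-p'\nabla\phi^\top=P+O(\|e\|/d)$, with $P$ taken at $\tau$. Therefore $\nabla D_0(p(\tau)+e)=Pe+O(\|e\|^2/d)$.

\emph{Cutoff.} Let $\chi_0\in C^\infty$ equal $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. On the tube, put $\chi_1=\chi_0\big(2D_0/(r^2A(\phi))\big)$. Its gradient is $O(1/d)$ and its Hessian is $O(1/d^2)$. Define
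\[
F=F_0-\Lambda\chi_1D_0,\qquad G=\chi_1\cdot(U+U')\circ\phi,
\]
where the products with $\chi_1$ are zero outside the tube. These products are $C^\infty$ away from the limit points $p(\pm\infty)$. They have size $O(d^2)$, first derivatives $O(d)$, and bounded second derivatives. Their first derivatives thus extend to Lipschitz maps on $\R^k$. For large $K$, we have $\chi_1=1$ near $p(\tau)+e$ whenever $\|e\|\le d/K$. Then (C2), (C3), and the bound on $DG$ follow.

(b) Put $\theta(\tau)=-1/(\tau+100)$, $p=(\sin\theta,\cos\theta)$, and $d=\theta'=\theta^2$. Choose $c$ so that $A\le d^2$ on $[0,\infty)$. Then (C1) holds. In polar coordinates $z=\varrho(\sin\theta,\cos\theta)$, define
\[
F=\frac{\theta^3}3-\frac\Lambda2(\varrho-1)^2,\qquad
G=\begin{cases}(U+U')(-1/\theta-100)&\theta<0,\\0&\theta\ge0.\end{cases}
\]
Multiply both by a $C^\infty$ cutoff that equals $1$ where $|\theta|,|\varrho-1|\le\frac1{10}$ and vanishes unless $|\theta|,|\varrho-1|\le\frac15$.

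Every derivative of $G$ is bounded by a multiple of $|\theta|^{-j}\exp(-|\theta|^{-1/2})$ for some $j$, so $G\in C^\infty$. The gradient of $\theta^3/3$ equals $p'$ at $p$ and is $L_0$-Lipschitz near the arc, for some $L_0$. The gradient of $\frac12(\varrho-1)^2$ at $p+e$ is $Pe+O(\|e\|^2)$. This gives (C2) with $\Lambda=1+L_0^2$. Within distance $d/K$ of $p(\tau)$, the function $-1/\theta-100$ has gradient $O(1/d)$ and stays within $1$ of $\tau$. This gives (C3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Implied constants depend only on $K$, and functions are evaluated at $\varphi$ unless stated otherwise. Let $m^+=(1-a)m+a\nabla\Phi(x)$, $e=m_z-p$, and $\Pi=I-pp^\top$. We choose the new phase so that it absorbs the error along the track:
\[
\varphi^+=\varphi+a\Big(1+\Lambda\frac{\ip e{p'}}{\|p'\|^2}\Big)=\varphi+a\big(1+O(\rho)\big).
\]
It lies in the required range. By (C1), $d(\varphi^+)\ge(1-a/10)d$ and $A(\varphi^+)\ge(1-a/5)A$.

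\emph{The clock.} We have $m_z/\|m_z\|=p+\Pi e+O(\|e\|^2)$, so $z=p+\Pi e+O(\rho^2d)$. In particular, $\|z-p\|=O(\rho d)$. By (C3), $\alpha\,DG(z)^\top u=O(\rho^2d)$. Hence (C2) gives
\[
\nabla_z\Phi(x)-m_z=p'+\Pi e-e-\Lambda P\Pi e+b+O(\rho^2d)
\]
for a vector $b$ with $\|b\|\le\sqrt{\Lambda-1}\,\|\Pi e\|$. Since $p'\perp p$ and $a\le\rho^2$,
\[
p(\varphi^+)=p+ap'+a\Lambda(I-P)\Pi e+O(a\rho^2d).
\]
Subtracting, we get
\[
m_z^+-p(\varphi^+)=e+aY+O(a\rho^2d),\qquad Y=-e-(\Lambda-1)\Pi e+b .
\]
Now $\ip eb\le\frac14\|e\|^2+(\Lambda-1)\|\Pi e\|^2$, so $\ip eY\le-\frac34\|e\|^2$. Also $\|Y\|=O(\|e\|)$, and therefore $\|e+aY\|\le(1-a/2)\|e\|$. For small $\rho$,
\[
\|m_z^+-p(\varphi^+)\|\le\big(1-a/2+O(a\rho)\big)\rho d\le\rho\,d(\varphi^+).
\]

\emph{The oscillator.} By (C3) and \eqref{eq:adm},
\[
\nabla_u\Phi(x)=\alpha G(z)+\sum_nv_nn=\alpha(U+U')+O(\rho\alpha A).
\]
Also $U(\varphi^+)=U+aU'+O(a\rho A)$. Thus
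\[
\|m_u^+-\alpha U(\varphi^+)\|\le(1-a)\frac{\alpha A}{20}+O(a\rho\alpha A)\le\frac{\alpha A(\varphi^+)}{20}.
\]

\emph{The auxiliary coordinates.} Fix $n$, and let $s=\ip nU/A$. If $s\le-1/10$, then $\ip n{m_u}\le-\alpha A/20$, so $\ip nu\le0\le\epsilon\psi(s)$. Otherwise $\ip nu\le\epsilon\le\epsilon\psi(s)$. In both cases $\partial_{v_n}\Phi(x)\le\epsilon(N_n'-\frac1{10})$. Hence
\[
\frac{m_n^+}\epsilon\le(1-a)\Big(N_n-\frac1{20}\Big)+a\Big(N_n'-\frac1{10}\Big)\le N_n+aN_n'-\frac1{20}-\frac{3a}{100}.
\]
Since $N_n(\varphi^+)=N_n+aN_n'+O(a\rho)$, this is at most $N_n(\varphi^+)-\frac1{20}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
(a) Fix $x\in\cX$, and let $E_t=W_t(\Psi_t(x_{t+1})-\Psi_t(x))\ge0$, with $E_0=0$. Since $W_t\Psi_t=W_{t-1}\Psi_{t-1}+w_t\ell_t$ and $x_t$ maximizes $\Psi_{t-1}$,
\[
\ell_t(x)-\ell_t(x_{t+1})\le(E_{t-1}-E_t)/w_t .
\]
The right-hand sides have a nonpositive sum, because the weights are nondecreasing. Thus $\sum_{t\le T}\ip{g_t}{x-x_{t+1}}\le H\sum_{t\le T}\lambda_t$. By \eqref{eq:step},
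\begin{align*}
\ip{g_t}{\Delta_t}&\le2B\|\Delta_t\|-\frac{\gamma_t}{2a_t}\|\Delta_t\|^2+\lambda_t\big(h(x_t)-h(x_{t+1})\big)\\
&\le\frac{2B^2a_t}{\gamma_t}+\lambda_th(x_t)-\lambda_{t+1}h(x_{t+1}).
\end{align*}
Summing, and using $h(x_1)=0$, proves (a).

(b) Choose a unit vector $n$ along which $\cX$ has positive width. Let $x(s)$ maximize $s\ip nx-h(x)$, and put $q(s)=\ip n{x(s)}$. The function $q$ is nondecreasing and Lipschitz. At $\pm\infty$ it tends to the maximum and the minimum of $\ip n\cdot$ on $\cX$.

After replacing $n$ by $-n$ if needed, there is $s_1>0$ with $q(s_1)<q(+\infty)$. Take $g_t=s_1\gamma_Tn$ for all $t\le T$. Then $\ip n{x_t}\le q(s_1)$ for $t\le T$, so the regret is at least $Ts_1\gamma_T\big(q(+\infty)-q(s_1)\big)$. This is the first bound.

For the second, choose $s_0$ with $q'(s_0)>0$. By monotonicity, there is $c_1>0$ with $|q(s_0+s)-q(s_0)|\ge c_1\min\{1,|s|\}$ for all $s$. Put $B_0=1+|s_0|\gamma_1$ and $\mu_0=0$, and define
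\[
\xi_t=\begin{cases}-B_0&\mu_{t-1}\ge0,\\ B_0&\mu_{t-1}<0,\end{cases}\qquad
\mu_t=(1-a_t)\mu_{t-1}+a_t\xi_t,\qquad g_t=(s_0\lambda_t+\xi_t)\,n .
\]
By \eqref{eq:mono}, the number $s_0\lambda_t+\xi_t$ has the sign of $\xi_t$ and absolute value in $[1,2B_0]$. By \eqref{eq:rec}, $x_{t+1}=x(s_0+\mu_t/\gamma_t)$. Therefore, for every $t\ge1$,
\[
\ip{g_{t+1}}{x(s_0)-x_{t+1}}\ge c_1\min\{1,|\mu_t|/\gamma_t\}.
\]
Since $|\mu_t-\mu_{t-1}|\ge a_t$, one of every two consecutive indices $t\le T$ has $|\mu_t|\ge a_T/2$. Summing over $\lceil T/2\rceil\le t<T$ gives the second bound, because the first round contributes $O(1)$ and all other rounds contribute nonnegative terms.
\end{proof}

\end{document}
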